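\documentclass[10pt,final,twocolumn,fleqn,leqno]{IEEEtran}
\usepackage{amsmath,amssymb}
\title{Auxiliary Hypotheses in Kleene Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Def}[1]{{\em #1}}
\newcommand{\Claim}[2]{\begin{equation}\label{#1}\parbox[t]{0.84\columnwidth}{#2}\end{equation}}
\newcommand{\Done}{\nopagebreak\hfill$\Box$\par\medskip}
\newcommand{\Hint}[1]{\{\mbox{#1}\}}
\newenvironment{Calc}{\[\begin{array}{@{}l@{\ \ }c@{\ \ }l@{}}}{\end{array}\]}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Left}{\mathord{\triangleright}}
\newcommand{\Right}{\mathord{\triangleleft}}

\begin{document}
\maketitle

\begin{abstract}
A set of hypotheses in Kleene algebra (KA) is \Def{auxiliary} to a problem if it shares no letter with the problem's own hypotheses or conclusion. We show that consistent auxiliary hypotheses cannot always be eliminated: there are two finite consistent sets of hypotheses, over disjoint alphabets, that together prove $0=1$. Thus two nontrivial Kleene algebras can have a trivial coproduct. Elimination is possible when both sets have relational models. If the auxiliary letters are also assumed to commute with the others, as operations on ghost state do, then a finite auxiliary set can be eliminated from every problem exactly when it has a nontrivial finite model. Finally, allowing arbitrary ghost hypotheses with a relational model makes KA complete for $*$-continuous consequence from finitely many inequations with star-free right sides. From an arbitrary finite set of hypotheses, it yields exactly the consequences of closure rank below $\omega^\omega$.
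\end{abstract}

\section{Introduction}
Kleene algebra (KA) \cite{KA} lets one reason about programs by calculating with regular expressions. Letters stand for program fragments, and what is known about the fragments enters the calculation as hypotheses. The laws of tests \cite{KAT}, Hoare triples and commutativity conditions can all be supplied in this way.

Reasoning from arbitrary hypotheses is undecidable \cite{Complexity}, so much work has gone into eliminating them. Cohen \cite{Hyps} eliminated hypotheses $x=0$, and Hardin \cite{Hardin} showed that this can be done in the presence of any others. Cohen \cite{KS} later gave a proof-theoretic scheme for elimination in Horn theories. He applied it to Kleene semirings (KA without the annihilation axioms), and obtained from it a sufficient condition for combining two eliminations. Further sufficient conditions are given by Pous, Rot and Wagemaker \cite{Tools}.

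Such conditions limit the ways in which two sets of hypotheses interact. The most basic case is that of two sets $H$ and $G$ with no letter in common. If $G$ is consistent, one expects it to say nothing about the letters of $H$, so that it can simply be dropped. Algebraically, one expects a Kleene algebra to embed in its coproduct with any nontrivial Kleene algebra.

The question matters in verification, where programs are routinely extended with auxiliary, or \Def{ghost}, state \cite{OG}. There $G$ describes the ghost operations, which are also assumed to commute with the real ones. Grathwohl, Kozen and Mamouras \cite{BBang} formalized this as a commutative coproduct of Kleene algebras with tests, and showed that the extension is conservative when the ghost algebra is finite and nontrivial. Their work leaves open whether finiteness can be dropped, with or without commutation.

Our main result is that it cannot, even without commutation: two finite consistent sets of hypotheses over disjoint alphabets can together prove $0=1$. So there are two nontrivial finitely presented Kleene algebras with no homomorphisms into a common nontrivial Kleene algebra. The same holds for Kleene algebras with tests and for Kleene semirings. The proof shows that hypotheses which never mention each other's letters can nevertheless force those letters to commute. The mechanism is an equational relative of Hashimoto's theorem that two product decompositions of a connected poset have a common refinement \cite{Hashimoto}. Once the letters commute, two copies of a machine can be run in lockstep; commuting copies of an alphabet play a similar role in the undecidability proofs of \cite{Kuznetsov,AZG}.

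We then give three results on when auxiliary hypotheses are harmless, and on what they prove when they are not. Without commutation, $G$ can be dropped whenever both $H$ and $G$ have relational models. With commutation, the theorem of \cite{BBang} has a converse: a finite $G$ can be dropped from every problem only if it has a nontrivial finite model. Last, we determine exactly what can be proved from a finite $H$ using ghost hypotheses that have a relational model. If the right sides of $H$ are star-free, it is everything true in the $*$-continuous models of $H$. This covers commutativity conditions, for which KA alone is incomplete \cite{Complexity}. As in Cook's theorem for Hoare logic \cite{Cook}, the completeness is relative, since we give no effective way to recognize that $G$ has a relational model.

\subsection{Notation}
Terms are regular expressions over an alphabet of letters, juxtaposition denotes product, and $x\le y$ means $x+y=y$. The language of the term $x$ is $\Lang(x)$, and $\epsilon$ is the empty word. A \Def{hypothesis} is an inequation between terms; an equation counts as two inequations. We write $H\vdash E$ if $E$ follows from $H$ and the axioms of KA, with letters treated as constants. Equivalently, $E$ holds in every \Def{model} of $H$, that is, in every Kleene algebra with an interpretation of the letters satisfying $H$.

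A model is \Def{nontrivial} if $0\ne1$ in it, and $H$ is \Def{consistent} if it has a nontrivial model. A model is \Def{$*$-continuous} if $xy^*z$ is always the supremum of the elements $xy^nz$. A \Def{relational model} is one in the algebra of binary relations on a nonempty set, with $1$ the identity and $0$ the empty relation.

Throughout, $H$ and $G$ are sets of hypotheses over disjoint alphabets $\Sigma$ and $\Gamma$, and $E$ ranges over inequations over $\Sigma$. The set $C$ consists of the equations $cg=gc$ for $c\in\Sigma$ and $g\in\Gamma$. Alphabets are finite and nonempty unless we say otherwise.

\section{Combining Hypotheses}
Our main result is the first of the following statements. The second shows that elimination can fail even when both sets have $*$-continuous models, and the third that it cannot fail when both have relational ones.
\Claim{main}{There are finite consistent sets $H$ and $G$ such that $H,G\vdash 0=1$.}
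\Claim{cont}{There are finite sets $H$ and $G$, each with a nontrivial $*$-continuous model, and a term $x$ over $\Sigma$, such that $H,G\vdash x=0$ but $H\nvdash x=0$.}
\Claim{rel}{If $H$ and $G$ have relational models and $H,G\vdash E$, then $H\vdash E$.}
In the presence of $C$ there is an exact criterion.
\Claim{dich}{A finite set $G$ has a nontrivial finite model iff, for all $\Sigma$, $H$ and $E$, $H,G,C\vdash E$ implies $H\vdash E$.}
We do not have a corresponding criterion in the absence of $C$.

For the last result we recall the closure operator of \cite{DKPP}. Fix $H$. For $L\subseteq\Sigma^*$, let $\phi(L)$ be the union of $L$ and all the sets $u\Lang(e)v$ such that $e\le f$ is in $H$, $u$ and $v$ are words, and $u\Lang(f)v\subseteq L$. Let $\phi^\alpha$ be the $\alpha$th iterate of $\phi$, with unions at limit ordinals. Theorem~2 of \cite{DKPP} says that $x\le y$ holds in all $*$-continuous models of $H$ iff $\Lang(x)\subseteq\phi^\alpha(\Lang(y))$ for some ordinal $\alpha$. We call the least such $\alpha$ the \Def{closure rank} of $x\le y$.
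\Claim{compl}{Let $H$ be finite. Then $E$ has closure rank below $\omega^\omega$ iff $H,G,C\vdash E$ for some $\Gamma$ and some finite $G$ with a relational model.}
If the right sides of $H$ are star-free, each $\Lang(f)$ is finite, so the iteration of $\phi$ is stable at $\omega$. In that case (\ref{compl}) gives a ghost proof of every $*$-continuous consequence of $H$.

\subsection{Bounding the consequences of hypotheses}
The scheme of \cite{KS} shows that a translation preserves provability by checking it on each axiom and each hypothesis. We use a variant with a preorder in place of the translation. A preorder $\preceq$ on a Kleene algebra is \Def{admissible} if it contains $\le$ and satisfies
\begin{gather}
x\preceq z\ \wedge\ y\preceq z\ \Rightarrow\ x+y\preceq z \label{sum}\\
x\preceq y\ \Rightarrow\ zx\preceq zy\ \wedge\ xz\preceq yz \label{prod}\\
(xy\preceq y\Rightarrow x^*y\preceq y)\ \wedge\ (yx\preceq y\Rightarrow yx^*\preceq y) \label{ind}
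\end{gather}
Star is then monotone: $x\preceq y$ gives $xy^*\preceq y^*$, and so $x^*\preceq x^*y^*\preceq y^*$. Hence the equivalence of $\preceq$ is a congruence, and the quotient is a Kleene algebra ordered by $\preceq$. Therefore, under any interpretation of the letters,
\Claim{method}{if some hypotheses hold with an admissible $\preceq$ in place of $\le$, then so do all their consequences.}

\section{Kleene Algebras and Frames}
A Kleene algebra is an idempotent semiring, with $x0=0=0x$, in which
\[\begin{array}{l}
x^*=1+xx^*=1+x^*x\\
xy\le y\ \Rightarrow\ x^*y\le y\\
yx\le y\ \Rightarrow\ yx^*\le y
\end{array}\]
We use three facts from \cite{KA}. First, terms with the same language are provably equal. So for regular languages over $\Sigma$ we may write $L\le_HL'$ to mean that $H$ proves the inequation between terms denoting them. Second, the $n\times n$ matrices over a Kleene algebra form a Kleene algebra, and the induction rules also apply to vectors. Third,
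\begin{equation}\label{sim}
\begin{aligned}
xy\le zx\ &\Rightarrow\ xy^*\le z^*x\\
zx\le xy\ &\Rightarrow\ z^*x\le xy^*
\end{aligned}
\end{equation}
By (\ref{sim}), the elements commuting with a given element form a subalgebra. In particular, $C$ makes every term over $\Sigma$ commute with every term over $\Gamma$.

If $e=ee$ in a Kleene algebra $K$, the \Def{corner} $eKe$ is a Kleene algebra with unit $e$ and star $x\mapsto ex^*$. Indeed $e$ commutes with $x^*$ for $x\in eKe$, and the axioms follow at once from those of $K$.

A \Def{frame} of \Def{width} $n\ge1$ consists of elements $p_i$, $q_j$ and $k_{ji}$, for $0\le i\le m$ and $1\le j\le n$, such that
\begin{gather}
\textstyle\sum_ip_i+\sum_jq_j=1 \label{F1}\\
p_ip_{i'}=q_jq_{j'}=q_jp_i=0\quad(i\ne i',\ j\ne j') \label{F2}\\
k_{ji}=q_jk_{ji}p_i,\quad p_ik_{ji}=p_i,\quad k_{ji}q_j=q_j \label{F3}
\end{gather}
To picture a frame, think of the states as partially ordered, with $1$ denoting the order instead of the identity. The states fall into lower layers $p_i$ and upper layers $q_j$. The order carries each lower layer isomorphically onto each upper layer, and $k_{ji}$ is the way back. A round trip through several layers can permute the states of $p_0$. So a frame records some permutations in the element $1$, and that element is shared by all sets of hypotheses.

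\section{Deriving $0=1$}
We first prove (\ref{main}) and (\ref{cont}) with the help of $C$, and then use frames to make $C$ derivable.

Call a set of hypotheses \Def{reversible} if its letters are divided into pairs, each of one of two kinds: \Def{moves} $g,\bar g$, for which the set contains $g\bar g=\bar gg=1$, and \Def{tests} $t,\bar t$, for which it contains $t+\bar t=1$ and $t\bar t=\bar tt=0$.

We describe two integer counters by moves $a_i,\bar a_i$ and tests $z_i,\bar z_i$ ($i=1,2$). Put
\[ Z=z_1z_2\qquad U=(a_1+\bar a_1+a_2+\bar a_2)^* \]
Let $N$ consist of the equations for these moves and tests, equations making each letter of one counter commute with each letter of the other, and
\[ z_ia_ia_i^*z_i=0\qquad z_i\bar a_i\bar a_i^*z_i=0\qquad 1\le UZU \]
Then $N$ has a relational model on $\mathbb Z^2$, the \Def{standard} model, in which $a_i$ increments counter $i$ and $z_i$ tests it for zero. Let $N'$ be a copy of $N$ with primed letters. For an unprimed term $x$, form $x^\dagger$ by reversing all products, exchanging each $a_i$ with $\bar a_i$, and priming all letters. In the standard models, $x^\dagger$ denotes the converse of $x$.

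From the flowchart of a two-counter machine $M$ we can compute a term whose standard value is the input-output relation of $M$. Let $e_M$ be this term multiplied on the left by $Z$. Its standard value is nonempty iff $M$ halts when started with both counters zero. Define
\begin{align*}
H_M&=N\cup\{1\le Ue_MU\}\\
G_M&=N'\cup\{e_M^\dagger=0\}
\end{align*}
Thus $H_M$ holds in the standard model if $M$ halts, and $G_M$ holds in the standard model if it does not.

Next let $H$ be any reversible set, with moves $g_i,\bar g_i$ ($1\le i\le m$), and let $n\ge2$. Take new letters $p_i,q_j,k_{ji}$ for a frame of width $n$. For a term $x$ over the old letters, form $x^\circ$ by replacing $1$ by $p_0$ and, recursively, each $y^*$ by $p_0(y^\circ)^*$. Let $H^{[n]}$ consist of (\ref{F1})--(\ref{F3}) and
\[\begin{array}{ll}
c=p_0cp_0 & \mbox{for each old letter }c\\
x^\circ\le y^\circ & \mbox{for each $x\le y$ in $H$}\\
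g_i=p_0k_{1i}k_{20} & \mbox{for }1\le i\le m\\
\bar g_i=p_0k_{2i}k_{10} & \mbox{for }1\le i\le m
\end{array}\]
This says that the corner at $p_0$ is a model of $H$ whose moves are round trips in the frame. When two sets are treated in this way, they receive disjoint sets of new letters.

Section~\ref{props} proves the following facts, for every machine $M$, all reversible $H$ and $G$, and every term $x$ over $\Sigma$:
\begin{align*}
(\ref{lock})\ \ &N,G_M,C\vdash e_M=0\\
(\ref{model})\ \ &(H\nvdash x=0)\Rightarrow(H^{[n]}\nvdash x^\circ=0)\\
(\ref{transfer})\ \ &(H,G,C\vdash x=0)\Rightarrow(H^{[2]},G^{[3]}\vdash x^\circ=0)
\end{align*}
It also shows that $H^{[n]}$ has a nontrivial $*$-continuous model if $H$ has a relational model (\ref{modelrel}), and that $p_0=0$ implies $1=0$ in any frame (\ref{full}).

To prove (\ref{main}), note that the machines $M$ for which $H_M$ is inconsistent form a recursively enumerable set, and none of them halts. The nonhalting machines do not form a recursively enumerable set \cite{Minsky}. So we can fix a nonhalting $M$ with $H_M$ consistent. Then $G_M$ has a relational model. By (\ref{model}) with $x=1$, both $H_M^{[2]}$ and $G_M^{[3]}$ are consistent. But
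\begin{Calc}
N,G_M,C\vdash e_M=0 &\Rightarrow& \Hint{$1\le Ue_MU$}\\
H_M,G_M,C\vdash 1=0 &\Rightarrow& \Hint{(\ref{transfer})}\\
H_M^{[2]},G_M^{[3]}\vdash p_0=0 &\Rightarrow& \Hint{(\ref{full})}\\
H_M^{[2]},G_M^{[3]}\vdash 1=0
\end{Calc}

For (\ref{cont}), keep the same $M$. Since $H_M$ is consistent, $N\nvdash e_M=0$. By (\ref{lock}), (\ref{model}), (\ref{modelrel}) and (\ref{transfer}), the sets $N^{[2]}$ and $G_M^{[3]}$ and the term $e_M^\circ$ are as required.

Every Kleene algebra is a Kleene algebra with tests $\{0,1\}$, so (\ref{main}) also holds for Kleene algebra with tests. For Kleene semirings, add $c0=0=0c$ to each of the two sets, for each of its own letters $c$. Annihilation then follows for all terms by structural induction, so the same derivation is available.

\section{Properties of Counters and Frames}\label{props}

\subsection{Properties of counters}

\begin{equation}\label{lock} N,G_M,C\vdash e_M=0 \end{equation}
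Consider one counter, and omit its index. The elements $u=aa'$ and $\bar u=\bar a\bar a'$ are mutually inverse. So $Y=(u+\bar u)^*$ satisfies $Y=Y\bar uu\le Yu\le Y$, and similarly $Y\bar u=Y$. Also $Y=1+uu^*+\bar u\bar u^*$, because the right side is below $Y$, is above $1$, and does not increase when multiplied on the left by $u$ or $\bar u$. Put $D=zz'Y$. Then
\[ Da=Du\bar a'=D\bar a'\qquad D\bar a=D\bar ua'=Da' \]
Since $u^*\le a^*(a')^*$, we have
\[ zz'uu^*z\le(zaa^*z)\,z'a'(a')^*=0 \]
and likewise for $\bar u$. Hence $Dz=zz'$, and by symmetry $Dz'=zz'$. It follows that $D\bar zz'=Dz'\bar z=Dz\bar z=0$, so $D\bar z=D\bar z\bar z'$. By symmetry this also equals $D\bar z'$.

Now let $\Delta=D_1D_2$, the product of these elements for the two counters. Each $D_i$ commutes with all letters, primed or not, of the other counter. So $\Delta x=\Delta x^\dagger$ for every unprimed letter $x$. We extend this to unprimed terms by induction. Constants and sums are immediate. For products,
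\[ \Delta xy=\Delta x^\dagger y=\Delta yx^\dagger=\Delta y^\dagger x^\dagger \]
For stars,
\begin{Calc}
\Delta(x^\dagger)^*x &=& \Hint{$C$}\\
\Delta x(x^\dagger)^* &=& \Hint{induction hypothesis}\\
\Delta x^\dagger(x^\dagger)^* &\le& \Hint{KA}\\
\Delta(x^\dagger)^*
\end{Calc}
so $\Delta x^*\le\Delta(x^\dagger)^*x^*\le\Delta(x^\dagger)^*$. The reverse inequality is symmetric.

Finally, $Z'e_M=ZZ'e_M\le\Delta e_M=\Delta e_M^\dagger=0$, and so $e_M\le U'Z'U'e_M=U'Z'e_MU'=0$.\Done

\subsection{Properties of one frame}

\begin{equation}\label{absorb} x\le1\ \Rightarrow\ xp_i=p_ixp_i\ \wedge\ q_jx=q_jxq_j \end{equation}
Multiply $xp_i$ on the left by (\ref{F1}). Each summand $e$ other than $p_i$ contributes $exp_i\le ep_i=0$. The second equation is dual.\Done

Taking $x=1$ shows that the $p_i$ and $q_j$ are idempotent. So (\ref{F3}) gives the following, which we use freely:
\[ q_jk_{ji}=k_{ji}=k_{ji}p_i\quad\ p_iq_jk_{ji}=p_i\quad\ k_{ji}p_iq_j=q_j \]

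\Claim{full}{If $x$ commutes with every element of a frame and $xp_0=0$, then $x=0$.}
We have $xq_j=k_{j0}xp_0q_j=0$, and so $xp_i=p_ixq_1k_{1i}=0$. Now use (\ref{F1}).\Done

\Claim{kcomm}{If $x$ commutes with $p_i$ and $q_j$, it commutes with $k_{ji}$.}
Omitting indices,
\[ kx=kpx=kxp=kxpqk=kpqxk=qxk=xk \]
\Done

\Claim{tcomm}{Let $t,\bar t$ lie in the corner at $p_0$, with $t+\bar t=p_0$ and $t\bar t=\bar tt=0$. If $x\le1$ commutes with $p_0$, it commutes with $t$ and $\bar t$.}
Since $tx\bar t\le t\bar t=0$, we have $tx=txp_0=txt+tx\bar t=txt$. Dually $xt=txt$. The same applies to $\bar t$.\Done

In the next two statements, $H$ is reversible and $n\ge2$.
\begin{equation}\label{model} (H\nvdash x=0)\ \Rightarrow\ (H^{[n]}\nvdash x^\circ=0) \end{equation}
Let $K$ be a model of $H$ in which $x\ne0$. For $0\le i\le m$ and $1\le j\le n$, put $w_{ij}=g_i$ if $i\ge1$ and $j=2$, and $w_{ij}=1$ otherwise. Write $\bar w_{ij}$ for the inverse of $w_{ij}$. Consider matrices over $K$ indexed by $\{0,\dots,m\}\cup\{1',\dots,n'\}$. Let $W$ have $1$ on the diagonal, $w_{ij}$ at $(i,j')$, and $0$ elsewhere. Then $WW=W$. Let $K'$ be the corner of the matrix algebra at $W$.

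Write $\langle\alpha,y,\beta\rangle$ for $WAW$, where $A$ has $y$ at $(\alpha,\beta)$ and $0$ elsewhere. Then
\[ \langle\alpha,y,\beta\rangle\langle\gamma,z,\delta\rangle=\langle\alpha,yW_{\beta\gamma}z,\delta\rangle \]
Interpret each old letter $c$ as $\langle0,c,0\rangle$, and put
\[ p_i=\langle i,1,i\rangle\quad q_j=\langle j',1,j'\rangle\quad k_{ji}=\langle j',\bar w_{ij},i\rangle \]
The $p_i$ and $q_j$ sum to $W$, which is (\ref{F1}). The product formula gives (\ref{F2}) and (\ref{F3}). It also gives
\[ p_0k_{1i}k_{20}=\langle0,w_{01}\bar w_{i1}w_{i2}\bar w_{02},0\rangle=\langle0,g_i,0\rangle \]
and the corresponding equation for $\bar g_i$.

The map $y\mapsto\langle0,y,0\rangle$ is a semiring homomorphism from $K$ onto $p_0K'p_0$. It is injective, since $y$ is the $(0,0)$ entry of its image. The star of a Kleene algebra is determined by its semiring, so the map is an isomorphism of Kleene algebras. For each old term $y$ it therefore sends the value of $y$ to the value of $y^\circ$. So $K'$ is a model of $H^{[n]}$ in which $x^\circ\ne0$.\Done

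\Claim{modelrel}{If $H$ has a relational model, $H^{[n]}$ has a nontrivial $*$-continuous model.}
In the preceding proof, take $x=1$ and let $K$ be the algebra of all relations on a set. Then $K'$ has arbitrary unions, and products distribute over them.\Done

\subsection{Properties of two frames}

\Claim{frames}{If two frames in a Kleene algebra have different widths, every element of one commutes with every element of the other.}
Let the frames be $(p_i,q_j,k_{ji})$ and $(r_a,s_b,l_{ba})$. ``By symmetry'' will mean by exchanging them. For $x\le1$, (\ref{absorb}) gives $xp_i\le p_ix$ and $q_jx\le xq_j$, and likewise for the second frame. Hence
\[\begin{array}{ll}
p_ir_a=r_ap_i & q_js_b=s_bq_j\\
s_bp_i\le p_is_b & q_jr_a\le r_aq_j
\end{array}\]
It suffices to reverse the last two inequalities. Then (\ref{kcomm}) shows that the $r_a$ and $s_b$ commute with the whole first frame, and a second use of (\ref{kcomm}) shows the same for the $l_{ba}$.

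Fix $i$ and $a$, and abbreviate $p=p_i$, $r=r_a$, $k_j=k_{ji}$ and $l_b=l_{ba}$. For $x\le1$ define
\[ \theta_j(x)=pq_jxk_j\qquad\eta_b(x)=rs_bxl_b \]
Informally, $\theta_j(x)$ says that we are in $p$ and that $x$ holds after stepping up to $q_j$. The map $\theta_j$ preserves sums and $0$, and $\theta_j(x)\le\theta_j(1)=p$. Since $k_jpq_j=k_jq_j=q_j$, (\ref{absorb}) gives
\[ \theta_j(x)\theta_j(y)=\theta_j(xy)\qquad\theta_j(x)q_j=pq_jx \]
The symmetric statements hold for $\eta_b$. We need three more facts, together with their symmetric versions.

(i) $pr\le\theta_j(r)+\sum_b\theta_j(s_b)$. To see this, expand $pr=r\theta_j(1)$ using (\ref{F1}) for the second frame. For $a'\ne a$ we have $r\theta_j(r_{a'})\le rr_{a'}k_j=0$.

(ii) If $b\ne c$, then $\theta_j(s_b)\eta_c(p)=0$. Note first that $k_js_cq_j=k_jq_js_c\le s_c$. So
\begin{Calc}
\theta_j(s_b)\eta_c(p) &=& \Hint{$p=pq_jk_j$}\\
pq_js_bk_jrs_cpq_jk_jl_c &\le& \Hint{$p,q_j,r\le1$}\\
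s_bk_js_cq_jk_jl_c &\le& \Hint{$k_js_cq_j\le s_c$}\\
s_bs_ck_jl_c &=& \Hint{(\ref{F2})}\\
0
\end{Calc}

(iii) If $x=r$, or $x=s_b$ with $b\ne c$, then $\theta_j(x)\eta_c(q_j)p=0$. Here
\begin{Calc}
\theta_j(x)\eta_c(q_j)p &\le& \Hint{$p,r\le1$}\\
q_jxk_js_cq_jl_cp &\le& \Hint{$k_js_cq_j\le s_c$}\\
q_jxs_cl_cp
\end{Calc}
For $x=s_b$ this is $0$. For $x=r$ it is $q_jrp\le q_jp=0$.

Call a set $\chi\subseteq\{x:x\le1\}$ a \Def{point} if it is upward closed in $\{x:x\le1\}$, is closed under products, omits $0$, and contains $x$ or $y$ whenever it contains $x+y$. Every nonzero idempotent $d\le1$ lies in a point. Indeed, by Zorn's lemma choose $P\subseteq\{x:x\le1\}$ maximal among the sets that contain $0$, omit $d$, and are closed downward and under sums. If $x,y\le1$ are outside $P$, then $d\le x+u$ and $d\le y+v$ for some $u,v\in P$. So $d=dd\le xy+u+v$, and $xy\notin P$. Thus the complement of $P$ is a point.

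Let $\chi$ be a point containing $pr$. If $\eta_c(q_j)\in\chi$, then (i) and (iii) force $\theta_j(s_c)\in\chi$. The converse holds by symmetry. So we can define a relation between the upper layers of the two frames by
\[ R=\{(j,b):\theta_j(s_b)\in\chi\}=\{(j,b):\eta_b(q_j)\in\chi\} \]
Each $j$ is related to at most one $b$, because $\theta_j(s_b)\theta_j(s_c)=0$ for $b\ne c$. By symmetry, each $b$ is related to at most one $j$. Suppose that $(j,b)\in R$. For each $c\ne b$, (ii) gives $\eta_c(p)\notin\chi$, so by the symmetric version of (i), $c$ is related to some $j'$. Thus every upper layer of the second frame occurs in $R$, and by symmetry so does every upper layer of the first. Then $R$ is a bijection, although the widths differ. So $R$ is empty.

Now $d=\eta_b(q_j)p$ is idempotent, by (\ref{absorb}) and the idempotence of $\eta_b(q_j)$. A point containing $d$ would contain both $rp$ and $\eta_b(q_j)$, which we have just excluded. Hence $\eta_b(q_j)p=0$ for all $b$ and $j$. Multiplying the symmetric version of (i) on the right by $p$, we get $rp\le\eta_b(p)$. Therefore
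\[ rps_b\le\eta_b(p)s_b=rs_bp\le s_bp \]
This holds for each choice of $r=r_a$. Also $s_cps_b\le s_bp$ for every $c$, the left side being $0$ unless $c=b$. Summing over (\ref{F1}) for the second frame gives $ps_b\le s_bp$. By symmetry, $r_aq_j\le q_jr_a$.\Done

For reversible $H$ and $G$ and a term $x$ over $\Sigma$,
\begin{equation}\label{transfer} (H,G,C\vdash x=0)\Rightarrow(H^{[2]},G^{[3]}\vdash x^\circ=0) \end{equation}
Take a model of $H^{[2]}$ and $G^{[3]}$, with frames named as above. The frames commute by (\ref{frames}). By (\ref{tcomm}), the tests of $H$ commute with the $r_a$ and $s_b$, and hence, by (\ref{kcomm}), with the whole second frame. Symmetrically, the tests of $G$ commute with the first frame. They are below $1$, so by (\ref{tcomm}) they commute with the tests of $H$. The moves are products of frame elements. So the subalgebra $A$ generated by the letters of $H^{[2]}$ commutes elementwise with the subalgebra $B$ generated by those of $G^{[3]}$.

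The map $y\mapsto yr_0$ is a homomorphism from $p_0Ap_0$ to the corner at $p_0r_0$; it preserves star because $y^*r_0=r_0(yr_0)^*$ by (\ref{sim}). So is the map $y\mapsto p_0y$ from $r_0Br_0$. Their images commute, so they make this corner a model of $H,G,C$. Hence $x^\circ r_0=0$, and (\ref{full}) for the second frame gives $x^\circ=0$.\Done

\section{Eliminating Auxiliary Hypotheses}
Here we prove (\ref{rel}) and (\ref{dich}), using (\ref{method}). For any set $X$, the $X\times X$ matrices of languages form a Kleene algebra, in which $F^*$ is the union of the powers of $F$. We regard a relation on $X$ as a matrix with entries $\emptyset$ and $\{\epsilon\}$.

\subsection{Hypotheses with relational models}
To prove (\ref{rel}), note that a disjoint union of copies of a relational model is again a model. So for a large enough infinite set $X$ and any $o\in X$, there is a model of $G$ on $X$ and a model of $H$ on $X\setminus\{o\}$. Interpret each letter by its relation, except that for $c\in\Sigma$ the $(o,o)$ entry is $\{c\}$. Let $K$ be the algebra of matrices denoted by terms.

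Each matrix in $K$ has only finitely many distinct entries, and they are regular. To see this, take a finite automaton for the term, with state set $Q$, and form its product with $X$. All transitions of the product are silent, except for some within the finite set $Q\times\{o\}$. So an entry is determined by which states of $Q\times\{o\}$ are silently reachable from its initial states, which of them silently reach its final states, and whether there is a silent accepting path. These data give a finite automaton for the entry.

Let $F\preceq F'$ mean that $F_{\xi\zeta}\le_HF'_{\xi\zeta}$ for all $\xi,\zeta\in X$. Then (\ref{sum}) is clear. So is (\ref{prod}), since each entry of a product is a union of finitely many distinct products of entries. For (\ref{ind}), suppose $PF\preceq F$ and fix a column $\zeta$. Let $v=(v_1,\dots,v_n)$ list the distinct entries of $F$ in that column. Let $\bar P_{ij}$ be the union of the entries $P_{\xi\mu}$ with $F_{\xi\zeta}=v_i$ and $F_{\mu\zeta}=v_j$. This is a finite union, so $\bar Pv\le_Hv$, and therefore $\bar P^*v\le_Hv$. If $F_{\xi\zeta}=v_i$, then $(P^*F)_{\xi\zeta}\subseteq(\bar P^*v)_i$. Thus $P^*F\preceq F$. The other half of (\ref{ind}) uses rows.

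The hypotheses of $G$ hold in $K$. A term $x$ over $\Sigma$ denotes a block diagonal matrix, with $\Lang(x)$ at $(o,o)$ and the relational value of $x$ on $X\setminus\{o\}$. So $H$ holds for $\preceq$. If $H,G\vdash E$, then $E$ holds for $\preceq$ by (\ref{method}), and the $(o,o)$ entry gives $H\vdash E$.\Done

\subsection{Ghosts with a finite model}
We next prove the implication of (\ref{dich}) from left to right. This is essentially the result of \cite{BBang}; we include a proof to keep the account self-contained.

Let $B$ be a nontrivial finite model of $G$, and let $\Psi$ be the finite set of maps $B\to\{0,1\}$ preserving $0$ and $+$. For a word $w$ over $\Sigma\cup\Gamma$, let $\pi(w)$ be its subword of letters in $\Sigma$, and let $\beta(w)\in B$ be the value of its subword of letters in $\Gamma$. For a regular language $L$ over $\Sigma\cup\Gamma$ and $\psi,\psi'\in\Psi$, define the regular languages
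\begin{align*}
v(L)_\psi&=\{\pi(w):w\in L,\ \psi(\beta(w))=1\}\\
\rho(L)_{\psi\psi'}&=\{\pi(w):w\in L,\ \psi'=\psi(\beta(w)\cdot{-})\}
\end{align*}
Let $L\preceq L'$ mean that $v(L)\le_Hv(L')$ in each component. Directly from the definitions,
\[ v(LL')=\rho(L)v(L')\qquad\rho(L^*)=\rho(L)^* \]
So the first halves of (\ref{prod}) and (\ref{ind}) follow from the corresponding laws for matrices. The second halves follow in the same way from the maps $\psi({-}\cdot\beta(w))$, and (\ref{sum}) is clear.

The two sides of an equation in $C$ have the same vector. For a term $x$ over $\Sigma$, the $\psi$ component is $\Lang(x)$ if $\psi(1)=1$, and is empty otherwise. For a term over $\Gamma$ with value $b$, it is $\{\epsilon\}$ if $\psi(b)=1$, and is empty otherwise; this is because in a finite Kleene algebra a term is the sum of the values of its words. So $H$, $G$ and $C$ hold for $\preceq$. Apply (\ref{method}), and take the component $\psi$ that sends every nonzero element to $1$.\Done

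\subsection{Ghosts with no finite model}
Now let $G$ be finite, with no nontrivial finite model. We construct a finite $H$ and a term $e$ over $\Sigma$ with
\begin{align*}
(\ref{with})\ \ &H,G,C\vdash e=0\\
(\ref{without})\ \ &H\nvdash e=0
\end{align*}
which completes the proof of (\ref{dich}).

We may assume that the left sides of $G$ are words. Otherwise, for each $x\le y$ in $G$, take a deterministic automaton for $x$, with initial state $q_0$ and transition function $\delta$, and a new letter $d_q$ for each state. Replace $x\le y$ by $1\le d_{q_0}$, all the inequations $d_qc\le d_{\delta(q,c)}$, and $d_q\le y$ for accepting $q$. The new set implies $G$ by matrix induction, so it has no nontrivial finite model. Conversely, any model of $H,G,C$ satisfies the new hypotheses, and the new commutations, when $d_q$ is interpreted by a term for the words leading to $q$. So (\ref{with}) for the new set implies (\ref{with}) for $G$.

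Let $\Sigma_0$ be a copy of $\Gamma$. For a term $x$ over $\Sigma_0$, write $\hat x$ for the corresponding term over $\Gamma$. Thus $G$ consists of inequations $\hat u_i\le\hat f_i$ with each $u_i$ a word. Choose disjoint deterministic automata for the $f_i$, with initial states $q_i$ and joint transition function $\delta$.

The alphabet $\Sigma$ consists of $\Sigma_0$, markers $\Left$, $\#$, $\tau$ and $\Right$, and the following \Def{heads}: $h$, $m$, $\ell$, a letter $g_i$ for each $i$, and the states $q$ of the automata. With $c$ ranging over $\Sigma_0$, the set $H$ is
\[\begin{array}{@{}lll@{}}
hc\le ch & h\#\tau\le m\# & h\#\Right\le0\\
m\le\ell+\sum_ig_i & c\ell\le mc & \Left\ell\le0\\
g_iu_i\le q_i & g_ivd\le0 & q\le c\,\delta(q,c)\\
\multicolumn{3}{@{}l@{}}{q\le h\quad\mbox{for accepting }q}
\end{array}\]
In $g_ivd\le0$, the word $v$ is a proper prefix of $u_i$, the letter $d$ is in $\Sigma_0\cup\{\#\}$, and $vd$ is not a prefix of $u_i$. Finally,
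\[ e=\Left h\#\tau^*\Right \]

These hypotheses describe a game played on the word between $\Left$ and $\#$, with one round for each $\tau$. In a round, the opponent selects an occurrence of some $u_i$, and we must replace it by a word of $f_i$. The equation $e=0$ says that, starting from the empty word, we can survive any number of rounds. A ghost proof does this by keeping a ghost copy of the current word. A proof from $H$ alone turns out to need a regular invariant, and a regular invariant gives a finite model. (The last correspondence is familiar from safety verification; see \cite{Lisitsa}.)

\begin{equation}\label{with} H,G,C\vdash e=0 \end{equation}
Put $T=(\sum_cc\hat c)^*$, $Y=Th\#$ and $V=\ell T\#+Y$. By (\ref{sim}), $hT\le Th$. For each state $q$ we have
\[ Tq\hat c\le Tc\hat c\,\delta(q,c)\le T\delta(q,c) \]
So matrix induction, applied to the row vector of the elements $Tq$, bounds $q_i\hat f_i$ by the sum of the $Tq$ with $q$ accepting. Hence $q_i\hat f_i\le Th$. Now
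\begin{Calc}
g_iT\# &\le& \Hint{unfold $T$; $C$; $g_ivd\le0$}\\
g_iu_i\hat u_iT\# &\le& \Hint{$H$, $G$}\\
q_i\hat f_iT\# &\le& \Hint{above}\\
ThT\# &\le& \Hint{$hT\le Th$}\\
Y
\end{Calc}
Therefore $mT\#\le V$, and so $c\hat c\,\ell T\#\le mc\hat cT\#\le V$. Since also $c\hat cY\le Y$, star induction gives $TV\le V$. Then
\begin{Calc}
\Left Y\tau &\le& \Hint{$h\#\tau\le m\#$}\\
\Left Tm\# &\le& \Hint{$m\#\le V$; $TV\le V$}\\
\Left V &=& \Hint{$\Left\ell\le0$}\\
\Left Y
\end{Calc}
Thus $e\le\Left Y\tau^*\Right\le\Left Y\Right=0$.\Done

\begin{equation}\label{without} H\nvdash e=0 \end{equation}
Each hypothesis in $H$ has the form $u\le v_1+\dots+v_n$, for words $u,v_1,\dots,v_n$ and $n\ge0$. A \Def{derivation} of a word $w$ into a language $L'$ is a finite tree of words with root $w$, in which each node either is a leaf in $L'$, or has the form $xuy$ and has children $xv_1y,\dots,xv_ny$ for such a hypothesis.

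For regular $L$ and $L'$, let $L\preceq L'$ mean that there is a regular $I\supseteq L$, called a \Def{witness}, in which every word has a derivation into $L'$ with all its nodes in $I$.

This is an admissible preorder. An inclusion $L\subseteq L'$ is witnessed by $L$. For transitivity and (\ref{sum}), take the union of the two witnesses. For (\ref{prod}), multiply the witness by the common factor. For (\ref{ind}), let $I$ witness $PL\preceq L$. A word of $P^nI$ can be derived into $P^nL$ within $P^nI$, and $P^nL\subseteq P^{n-1}I$ when $n>0$. By induction on $n$, the language $P^*(I\cup L)$ witnesses $P^*L\preceq L$. The other half is symmetric. Each hypothesis of $H$ is witnessed by $\{u,v_1,\dots,v_n\}$.

Suppose that $H\vdash e=0$. By (\ref{method}), some $I$ witnesses $\Lang(e)\preceq\emptyset$. Define
\[ J_n=\{w\in\Sigma_0^*:\Left wh\#\tau^n\Right\in I\} \]
Each $J_n$ contains $\epsilon$. We claim that if $xu_iy\in J_{n+1}$, then $xvy\in J_n$ for some $v\in\Lang(f_i)$.

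Consider a derivation of $\Left xu_iyh\#\tau^{n+1}\Right$ into $\emptyset$ within $I$. A hypothesis is applied at every node. Each node has exactly one head, and at most one hypothesis is applicable unless that head is an automaton state. So the head first becomes $m$. Follow the children with head $\ell$ until $m$ stands just after $x$, and then take the child with head $g_i$. Its only child is $\Left xq_iy\#\tau^n\Right$. As long as the head is a state, each node has exactly one child. The tree is finite, so the head eventually becomes $h$, after writing some $v\in\Lang(f_i)$. It then moves right, reaching the node $\Left xvyh\#\tau^n\Right$. This node is in $I$, which proves the claim.

Since $I$ is regular, the $J_n$ are regular and take only finitely many values. Let $J$ be the union of the values taken infinitely often. Then $J$ is regular and contains $\epsilon$. Each word of $J$ lies in $J_n$ for infinitely many $n$, and $J_n\subseteq J$ for all large $n$. By the claim, $xu_iy\in J$ implies that $x\Lang(f_i)y$ meets $J$.

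For languages over $\Sigma_0$, let $L\sqsubseteq L'$ mean that, for all words $x$ and $y$, if $xLy$ meets $J$ then so does $xL'y$. This preorder contains inclusion and is compatible with products and arbitrary unions, so it is admissible. Its quotient is finite, since the class of $L$ depends only on the image of $L$ in the syntactic monoid of $J$. We have $\{u_i\}\sqsubseteq\Lang(f_i)$ for each $i$, and $\{\epsilon\}\not\sqsubseteq\emptyset$. Interpreting $\hat c$ as $\{c\}$ thus gives a nontrivial finite model of $G$, a contradiction.\Done

\section{Completeness with Ghosts}
It remains to prove (\ref{compl}). Fix a finite $H$, and let $E$ be $x\le y$. In a matrix expression, a term over $\Sigma$ stands for the scalar matrix with its language on the diagonal.

\subsection{Ghost proofs have rank below $\omega^\omega$}
Suppose that $H,G,C\vdash E$ and that $G$ has a relational model on $X$. For $X\times X$ matrices of languages over $\Sigma$, let $F\preceq_\alpha F'$ mean that $F_{\xi\zeta}\subseteq\phi^\alpha(F'_{\xi\zeta})$ for all $\xi$ and $\zeta$. Let $\preceq$ be the union of the relations $\preceq_\alpha$ for $\alpha<\omega^\omega$.

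The set $\phi^\alpha(L)$ increases with both $\alpha$ and $L$. By transfinite induction, for all words $u$ and $v$,
\[ \phi^\beta(\phi^\alpha(L))=\phi^{\alpha+\beta}(L)\qquad u\phi^\alpha(L)v\subseteq\phi^\alpha(uLv) \]
So $\preceq$ is a preorder, and each $\preceq_\alpha$ is preserved by arbitrary unions and by multiplication on either side. If $PF\preceq_\alpha F$, then $P^nF\preceq_{\alpha\cdot n}F$ for each $n$, so $P^*F\preceq_{\alpha\cdot\omega}F$. The same holds on the other side. Since $\alpha<\omega^\omega$ implies $\alpha\cdot\omega<\omega^\omega$, the preorder is admissible.

Interpret the letters of $\Gamma$ by their relations and those of $\Sigma$ by scalar matrices. Then $G$ and $C$ hold, and $H$ holds for $\preceq_1$. By (\ref{method}), $x\preceq y$, and any diagonal entry shows that $E$ has closure rank below $\omega^\omega$.\Done

\subsection{Properties of a ghost queue}
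For the converse we use a ghost queue, whose contents can be executed as real letters. This lets a finite proof handle infinite matrices of languages. (Commuting stack operations are used in a related way in \cite{HL}, to represent context-free languages in $*$-continuous algebras.)

Let $Y$ be the set of all languages over $\Sigma$, and let $X=\Sigma^*\times Y$. Let $G$ have a letter for each binary relation on the set $X^2$, and consist of all inequations true of these relations. This $G$ is infinite, but a proof uses only finitely many hypotheses. So it suffices to show that $E$ holds in an arbitrary model $K$ of $H,G,C$. A relation on $X$ is regarded as a relation on $X^2$ that leaves the second component unchanged, and we write it also for its value in $K$.

For a $Y\times Y$ matrix $F$ of languages and a letter $c\in\Sigma$, define relations on $X$ by
\[\begin{array}{lll}
\tilde F: & (w,L)\to(wv,L') & \mbox{for }v\in F_{LL'}\\
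d_c: & (cw,L)\to(w,L)\\
z: & (\epsilon,L)\to(\epsilon,L)
\end{array}\]
The map $F\mapsto\tilde F$ is a homomorphism of Kleene algebras. In $K$, put
\[ D=\textstyle\sum_cc\,d_c\qquad O=D^*z\qquad[F]=z\tilde FO \]
Thus $O$ executes the contents of the queue, and $[F]$ fills an empty queue according to $F$ and then executes it.

\begin{equation}\label{queue} \tilde FO=O[F] \end{equation}
Distinguishing an empty from a nonempty queue gives the relational identities $\tilde Fd_c=d_c\tilde F+z\tilde Fd_c$ and $\tilde Fz=z\tilde Fz$. By $C$, the first gives $\tilde FD=D\tilde F+z\tilde FD$. In particular $D\tilde F\le\tilde FD$, so by (\ref{sim}),
\[ O[F]\le D^*\tilde FO\le\tilde FD^*O=\tilde FO \]
Conversely, the same equation shows that $S=D^*\tilde F+O\tilde FD^*$ satisfies $SD\le S$. So $\tilde FD^*\le S$, and
\begin{Calc}
\tilde FO &\le& \Hint{$\tilde FD^*\le S$}\\
D^*\tilde Fz+O\tilde FO &=& \Hint{$\tilde Fz=z\tilde Fz$}\\
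O\tilde Fz+O\tilde FO &=& \Hint{$z\le O$; $Oz=O$}\\
O[F]
\end{Calc}
\Done

\Claim{hom}{The map $F\mapsto[F]$ is a homomorphism into the corner $zKz$, and $[e]=ez$ for each term $e$ over $\Sigma$.}
Sums and $0$ are clearly preserved. Since $zD=0$, we have $zO=z$, so $[1]=z$. By (\ref{queue}) and (\ref{sim}),
\begin{align*}
[FF']&=z\tilde FO[F']=[F][F']\\
[F^*]&=z\tilde F^*O=zO[F]^*=z[F]^*
\end{align*}
For a letter $c$, the relation $z\tilde cd_b$ is $z$ if $b=c$ and is empty otherwise, and $z\tilde cz$ is empty. So $[c]=z\tilde c(z+DO)=czO=cz$. Since $z$ commutes with the terms over $\Sigma$, the map $e\mapsto ez$ is also a homomorphism into $zKz$, and the two maps agree on all such terms.\Done

Let $F\preceq F'$ now mean $[F]\le[F']$. By (\ref{hom}), this is an admissible preorder for which $H$ holds. Let $V$ be the matrix with $V_{LL'}=L$, and let $B_\alpha$ be the graph of the function $\phi^\alpha$ on $Y$. Then $(B_\alpha V)_{LL'}=\phi^\alpha(L)$.

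\begin{equation}\label{iter} B_{\omega^n}V\preceq V\quad\mbox{for all finite }n \end{equation}
We use induction on $n$. For a hypothesis $e\le f$ of $H$, let
\[ P^f_{LL'}=\{u\in\Sigma^*:u\Lang(f)L'\subseteq L\} \]
With sums ranging over the finitely many hypotheses,
\begin{Calc}
B_1V &\le& \Hint{def $\phi$; take $L'$ a singleton}\\
V+\sum P^feV &\preceq& \Hint{$e\preceq f$}\\
V+\sum P^ffV &\le& \Hint{def $P^f$}\\
V
\end{Calc}
This is the case $n=0$. If $B_\alpha V\preceq V$, then (\ref{ind}) gives $B_{\alpha\cdot\omega}V=B_\alpha^*V\preceq V$.\Done

Finally, suppose that $E$ has closure rank below $\omega^\omega$. Then $\Lang(x)\subseteq\phi^{\omega^n}(\Lang(y))$ for some finite $n$. Let $R$ have $\{\epsilon\}$ at the diagonal position $\Lang(y)$ and $\emptyset$ elsewhere. By (\ref{iter}),
\[ Rx\le RB_{\omega^n}VR\preceq RVR=Ry \]
The element $g=[R]$ equals $\tilde Rz$, the identity relation on a single element of $X$. By (\ref{hom}) and $C$, we have $gx\le gy$ in $K$. As a relation on $X^2$, $g$ is the identity on a subset of cardinality $|X|=|X^2|$. Let $u$ be a bijection from $X^2$ onto this subset, and $\bar u$ its converse. Then $ug\bar u=1$ belongs to $G$, and by $C$,
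\[ x=ugx\bar u\le ugy\bar u=y \]
This completes the proof of (\ref{compl}).\Done

\end{document}
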